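# THE SAMPLE-SIZE COST OF NESTING OPTIMAL SUBMEASURES

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Optimal submeasures of different masses need not contain one another, so an optimal sample cannot always be extended to a larger optimal sample. This paper determines how much larger nested submeasures must be in order to match the optimal ones, in the worst case over nonnegative, monotone, concave, upper semicontinuous criteria.

For all sizes at once the factor is $e$. For the worst set of $m$ sizes it is
$$e\big(1-(\pi^2/2)^{1/3}m^{-2/3}+o(m^{-2/3})\big).$$
If only the factor $e(1-\delta)$ is allowed, the worst relative loss of the criterion is
$$\exp\big(-(\pi/\sqrt2+o(1))\,\delta^{-3/2}\log(1/\delta)\big)\qquad(\delta\downarrow0).$$
Both asymptotic constants come from the sharp Nash inequality on the line. The lower bounds already hold for E-optimal design when the number of parameters is unrestricted.

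## 1. INTRODUCTION

Gaivoronski [1] described the solutions of problems of the following kind and gave a stochastic method for computing them:
$$V(b)=\max\Psi(H)\tag{1}$$
subject to
$$H^l\le H\le H^u,\qquad s(H):=(H-H^l)(Y)\le b.\tag{2}$$
Here $H^l\le H^u$ are measures of bounded variation on a measurable space $Y$, and we call $s(H)$ the *size* of $H$. We identify $H$ with the density $f$ of $H-H^l$ with respect to $H^\Delta=H^u-H^l$, so that $0\le f\le1$.

Throughout, $\Psi$ is **finite, nonnegative, nondecreasing, concave and upper semicontinuous in $L_1(H^\Delta)$** on this set of densities. Such a triple $(H^l,H^u,\Psi)$ will be called a *problem*. The set of densities is weakly compact, so the maximum in (1) is attained.

The main example is sampling from a population [2]. There $H^u$ is the population, $H^l$ is the part already observed, and
$$\Psi(H)=\psi(M(H)),\qquad M(H)=\int_Y h(y)h^T(y)\,dH,$$
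with a bounded vector $h$ of $l$ regression functions. The choices $\psi(M)=(\det M)^{1/l}$, $1/\operatorname{tr}M^{-1}$ and $\lambda_{\min}(M)$ give the D-, A- and E-criteria.

In [1, 2], and in later work on subsampling [3, 4], the size is fixed in advance. A study conducted in stages needs nested samples, and the solutions of (1)–(2) are not nested. For instance, let $h$ take the value $(3,0)$ on a small part of the population and the values $(0,1.2)$, $(1,1)$, $(1,-1)$ on large parts. A small D-optimal submeasure is divided equally between the first two values, while a large one does not use the second value at all. How many additional observations does it take to make up for this?

Let $B\subset(0,\infty)$. Measures $H_b$, $b\in B$, lying between $H^l$ and $H^u$ form a **$(\kappa,r)$-family on $B$** if
$$H_b\le H_{b'}\ \ (b<b'),\qquad s(H_b)\le\kappa b,\qquad \Psi(H_b)\ge rV(b).\tag{3}$$
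We study two quantities:

- $\kappa_m$ is the least $\kappa$ such that every problem has a $(\kappa,1)$-family on every set of $m$ sizes.
- $L(\kappa)$ is the infimum of the $L\ge0$ such that every problem has a $(\kappa,1-L)$-family on $(0,\infty)$.

Nested solutions with $\kappa=1$ have been studied for set functions under the name of incremental maximization [5, 6]. For monotone submodular functions the efficiency $1/1.373$ is attainable [7]. Like ours, the constructions in these papers combine optimal solutions of several sizes.

The closest earlier work is on online bidding. Chrobak, Kenyon, Noga and Young [8] showed that its optimal ratio is $4$ for deterministic strategies and $e$ for randomized ones, and applied this to nested solutions of increased size for the $k$-median problem. The linear program of section 2 is a form of randomized bidding, and its bound $e$ and the use of duality are known from that setting.

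The new results are the exact reduction of (3) with $r=1$ to this program and the two sharp asymptotic formulas. The first formula also gives the worst randomized bidding ratio for $m$ possible targets. We know of no earlier determination of its rate of convergence to $e$.

Section 2 characterizes the least factor for prescribed sizes. The behavior of $\kappa_m$ as $m\to\infty$ is found in section 3, and that of $L(\kappa)$ as $\kappa\uparrow e$ in section 4. Section 5 passes from measures to orderings of a finite population. We do not determine $L(\kappa)$ for a fixed $\kappa<e$, nor the best constants for the D- or A-criterion alone.

## 2. CHARACTERIZATION OF THE LEAST FACTOR

The conditions (3) are closed in the product of the weak topologies. By Tychonoff's theorem, a $(\kappa,r)$-family exists on $B$ as soon as one exists on every finite subset of $B$. We therefore fix sizes $0=b_0<b_1<\dots<b_m$ and put $B=\{b_1,\dots,b_m\}$.

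Let $f_i$ be the density of a solution of (1)–(2) for $b=b_i$. For $x\in R^m_+$ let $H[x]$ be the measure with density $\min\{1,\sum_i x_if_i\}$. It is nondecreasing in $x$. Monotonicity, concavity and $\Psi(H^l)\ge0$ give
$$s(H[x])\le\sum_i x_ib_i,\qquad 
\Psi(H[x])\ge\max\Big\{\sum_i\lambda_iV(b_i):\ 0\le\lambda\le x,\ \sum_i\lambda_i\le1\Big\}.\tag{4}$$

Denote by $K(B)$ the least $\kappa$ for which there are numbers $z_{ki}\ge0$, $1\le k\le i\le m$, with
$$\sum_{k\le j\le i}z_{ki}\ge1,\qquad \sum_{k\le j}\ \sum_{i\ge k}b_iz_{ki}\le\kappa b_j\qquad(j=1,\dots,m).\tag{5}$$
The variable $z_{ki}$ is the fraction of the $i$-th optimal submeasure added at stage $k$.

**THEOREM 1.** For every set $B$ of $m$ sizes the following statements hold.

1. Every problem has a $(K(B),1)$-family on $B$, and $K(B)\le e$.
2. For each $\varepsilon\in(0,1/3)$ there is a problem with finite $Y$, $H^l=0$ and the E-criterion in $m$ parameters, in which every $(\kappa,1-\varepsilon^m)$-family on $B$ has $\kappa\ge(1-3\varepsilon)K(B)$.

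Consequently $\kappa_m=\sup_{|B|=m}K(B)$, and every problem has an $(e,1)$-family on $(0,\infty)$.

**PROOF.**

1. Given a solution of (5), put $x_i^j=\sum_{k\le\min(i,j)}z_{ki}$. These vectors increase with $j$ and satisfy $\sum_{i\ge j}x^j_i\ge1$. Since $V$ is nondecreasing, (4) shows that the measures $H[x^j]$ form the required family.

To bound $K(B)$, assign to each real $t$ the set of indices $j$ with $t\le\log b_j<t+1$. Let $z_{ki}$ be the Lebesgue measure of those $t$ whose set is $\{k,\dots,i\}$. The first sum in (5) equals $1$. The second is at most $\int_{-\infty}^{\log b_j}e^{t+1}dt=eb_j$.

2. Let $Y=\{0,\dots,m\}\times\{-1,1\}^m$. On the $i$-th fiber let $H^u$ be uniform with total mass $\mu_i$, where $\mu_0=\varepsilon b_1$ and $\mu_i=(1-\varepsilon)b_i$ for $i\ge1$. Put $v_i=1-\varepsilon^i$. Index the coordinates by $p=0,\dots,m-1$ and define
$$h_p(0,\sigma)=\sigma_p\sqrt{v_p/\mu_0},\qquad h_p(i,\sigma)=\sigma_p\sqrt{(v_i-v_p)^+/\mu_i}\quad(i\ge1).$$
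The restriction of $H^u$ to the fibers $0$ and $j$ has size at most $b_j$. Its information matrix is diagonal, with entries $\max(v_p,v_j)$. Hence $V(b_j)\ge v_j$.

Take a $(\kappa,1-\varepsilon^m)$-family. Let $\mu_ix_i^j$ be the mass that $H_{b_j}$ gives to fiber $i$, and put $x^0=0$. The least eigenvalue does not exceed the diagonal entry with $p=j-1$, so
$$1-2\varepsilon^j\le(1-\varepsilon^m)v_j\le1-\varepsilon^{j-1}+\varepsilon^{j-1}\sum_{i\ge j}x_i^j .$$
Thus $\sum_{i\ge j}x_i^j\ge1-2\varepsilon$. The numbers $z_{ki}=(x_i^k-x_i^{k-1})/(1-2\varepsilon)$ satisfy (5) with $\kappa/((1-\varepsilon)(1-2\varepsilon))$ in place of $\kappa$. This proves the statement. ∎

Lower bounds for $K(B)$ come from duality. Suppose that $w_j\ge0$ and $p_1\ge\dots\ge p_m>0$ satisfy
$$\sum_{j=k}^iw_j\le p_kb_i\qquad(k\le i).\tag{6}$$
Put $p_{m+1}=0$. Every solution of (5) obeys
$$\sum_jw_j\le\sum_{k\le i}p_kb_iz_{ki}\le\kappa\sum_j(p_j-p_{j+1})b_j,$$
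and therefore
$$K(B)\ge\frac{\sum_jw_j}{\sum_jp_j(b_j-b_{j-1})}.\tag{7}$$

**REMARK.** For $b_j=q^j$ with $q>1$,
$$\lim_{m\to\infty}K(B)=\min_{d=1,2,\dots}\frac{q^d}{d(q-1)}.$$
For the upper bound, give weight $1/d$ to every block of $d$ consecutive integers, intersected with $\{1,\dots,m\}$. For the lower bound, use (7) with $w_j=1$ and $p_k=q^{-k}\max_d dq^{1-d}$. The limit equals $2$ for $q=2$, and it is always at least $e\log q/(q-1)$. Letting $q\downarrow1$ shows that $e$ is the least factor on $(0,\infty)$, and that $L(\kappa)>0$ for every $\kappa<e$.

## 3. DEPENDENCE ON THE NUMBER OF STAGES

Put $\gamma_0=(\pi^2/2)^{1/3}$.

**THEOREM 2.** As $m\to\infty$,
$$\kappa_m=e\big(1-\gamma_0m^{-2/3}+o(m^{-2/3})\big).$$

We use two published results.

*The sharp Nash inequality* [9]. Every $\varphi\in L_1(R)$ with $\varphi,\varphi'\in L_2(R)$ satisfies
$$\Big(\int\varphi^2\Big)^3\le\frac{27}{16\pi^2}\Big(\int\varphi'^2\Big)\Big(\int|\varphi|\Big)^4.\tag{8}$$

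*The Knaster–Kuratowski–Mazurkiewicz theorem* [10]. Let $A_1,\dots,A_m$ be closed subsets of a simplex with $m$ vertices. If every point belongs to some $A_i$ for which its $i$-th barycentric coordinate is positive, then the sets $A_i$ have a common point.

The proof rests on three lemmas. The first turns the absence of a nested family into an integral inequality. It allows a loss $L$, which will be needed in section 4.

**LEMMA 1.** Let $\kappa>0$ and $0\le L<1$. Suppose that some problem has no $(\kappa,1-L)$-family on some set of $m$ sizes. Then there are points $0=t_0<\dots<t_N$, $N\le m$, and a step function $c$, positive on $[0,t_N)$ and zero elsewhere, with the following properties. Here $C(t)=\int_{-\infty}^tc$ and $a_j=t_{j+1}-t_j$.

1. For $j=0,\dots,N-1$,
$$\kappa c(t)\le C(t_j+1)\qquad(t_j\le t<t_{j+1}).\tag{9}$$
2. If $p\le q<N-1$ and $a_p,\dots,a_q\le1/4$, then $\prod_{j=p}^q(2a_j)>L$.

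**PROOF.** Consider the simplex of all $\xi\in R_+^m$ with $\sum_i\xi_ib_i=\kappa b_m$. Given $\xi$, place half-open intervals $I_1,\dots,I_m$ of lengths $\xi_1,\dots,\xi_m$ one after another, so that they fill $[0,S)$. Put $c=b_i$ and $v=V(b_i)$ on $I_i$, and $c=v=0$ outside $[0,S)$. The function $v$ is nondecreasing on $(-\infty,S)$.

Define $T_i\in(0,S]$ by $C(T_i)=\kappa b_i$, and let $x_k^i$ be the length of $I_k\cap[0,T_i)$. The measures $H[x^i]$ are nested and have sizes at most $\kappa b_i$. For $x=x^i$ the maximum in (4) equals $\int_{T_i-1}^{T_i}v$, and it depends continuously on $\xi$.

Let $A_i$ be the closed set on which this integral is at least $(1-L)V(b_i)$. By assumption the sets $A_i$ have no common point. Hence we can fix a $\xi$ that lies in no $A_i$ with $\xi_i>0$. Writing $T(t)=T_i$ on $I_i$, we have
$$\int_{T(t)-1}^{T(t)}v<(1-L)v(t)\qquad(0\le t<S).\tag{10}$$
In particular $T(t)<t+1$, because $v$ is nondecreasing.

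Start with $t_0=0$. Let $t_{j+1}$ be the least $t\in[0,S)$ with $T(t)\ge t_j+1$. If there is none, put $t_{j+1}=S$ and stop. These points increase strictly, and all but the last are left endpoints of intervals $I_i$. Thus $N\le m$. For $t_j\le t<t_{j+1}$ we have $\kappa c(t)=C(T(t))\le C(t_j+1)$, which is (9).

For the second property put $u_j=v(t_j)$ and $D_j=u_{j+1}-u_j$. If $j<N-1$, then $t_j+1\le T(t_{j+1})\le S$, and (10) gives
$$\int_{t_j}^{t_j+1}v<(1-L)u_{j+1}.$$
For $j=q$ the integral is at least $u_{q+1}-a_qD_q$. Hence $Lu_{q+1}<a_qD_q$, and in particular $u_{q+1}>0$. For $p\le j<q$ the integral is at least
$$u_{j+1}-a_jD_j+(1-a_j-a_{j+1})D_{j+1},$$
so $D_{j+1}\le2a_jD_j$. Since $D_p\le u_{q+1}$, these inequalities yield $Lu_{q+1}<u_{q+1}\prod_{j=p}^q(2a_j)$. ∎

The next lemma bounds the factor in (9) by the number of very short intervals. The total number of intervals is not restricted.

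**LEMMA 2.** Fix $\gamma\in(0,\gamma_0)$ and numbers $\rho_n$ with $\rho_nn^{2/3}\to\infty$. The following holds for all sufficiently large $n$. Suppose that

1. a partition $0=t_0<\dots<t_N$ and a step function $c$, positive on $[0,t_N)$ and zero elsewhere, satisfy (9);
2. every block of consecutive intervals of lengths at most $1/4$ contains at most $n$ intervals of length at most $\rho_n$.

Then $\kappa\le e(1-\gamma n^{-2/3})$.

**PROOF.** Assume that the conclusion fails for infinitely many $n$. For these $n$ we have $(\kappa/e)^2\ge1-\lambda$, where $\lambda=2\gamma n^{-2/3}$. Fix $\varepsilon\in(0,1/8)$. The implied constants below may depend on $\varepsilon$.

1. *An energy inequality.* Put $F(t)=e^{-t}C(t)$. Then $F+F'=e^{-t}c$ and $F$ vanishes at $\pm\infty$, so
$$\int(F^2+F'^2)=\int e^{-2t}c^2.$$
By (9), $(\kappa/e)e^{-t}c(t)\le e^{-(t-t_j)}F(t_j+1)$ on $[t_j,t_{j+1})$. Squaring and integrating gives
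$$(1-\lambda)\int(F^2+F'^2)\le\sum_jF(t_j+1)^2\,\frac{1-e^{-2a_j}}2.\tag{11}$$

Divide the line into *cells*: the intervals $[t_j+1,t_{j+1}+1]$ and the two remaining half-lines. For a cell of length $a$, let $Z=\int F^2$ and $P=\int F'^2$ over that cell. Let $Q$ be its term on the right of (11), with $Q=0$ for the half-lines. Then (11) says that the quantities
$$E=(1-\lambda)(Z+P)-Q$$
have a nonpositive sum.

2. *Long cells, $a>\varepsilon^2$.* At either finite endpoint of a cell,
$$F^2\tanh a\le Z+P,$$
because with that endpoint value prescribed, $Z+P$ is minimized by a hyperbolic cosine (an exponential on a half-line). It follows that $Q\le\frac12(1+e^{-2a})(Z+P)$. Hence there is $\beta=\beta(\varepsilon)>0$ such that, for large $n$,
$$E\ge\beta\Big(Z+\sum_{\text{finite endpoints}}F^2\Big).\tag{12}$$

3. *Short cells, $a\le\varepsilon^2$.* On such a cell $F\le\sqrt{Z/a}+\sqrt{aP}$. Also $(1-e^{-2a})/2\le a/(1+a)$. Using $2\sqrt{ZP}\le\varepsilon Z+P/\varepsilon$, we get
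$$Q\le\frac{(\sqrt Z+a\sqrt P)^2}{1+a}\le Z-(1-2\varepsilon)aZ+2\varepsilon P.$$
For large $n$ this gives
$$E\ge(1-3\varepsilon)(P+aZ)-\lambda Z.\tag{13}$$

4. *Selection of one block.* Add (12) and (13) over all cells, noting that $Z>0$ on the right half-line. Each endpoint of a maximal block of short cells is an endpoint of a long cell. Therefore some such block $J=[t',t'']$ satisfies
$$(1-3\varepsilon)(P_J+W_J)+\beta\big(F(t')^2+F(t'')^2\big)<\lambda\int_JF^2,\tag{14}$$
where $P_J=\int_JF'^2$ and $W_J$ is the sum of $aZ$ over the cells of $J$.

Multiply $F$ by a constant so that $\int_JF^2=1$. Then $P_J+W_J\le9n^{-2/3}$, and $F=O(n^{-1/3})$ at both ends of $J$.

Let $J_1$ be the union of the cells of $J$ with $a\le\rho_n$. There are at most $n$ of them. The Cauchy–Schwarz inequality and the definition of $W_J$ give
$$\int_{J_1}F\le\sum_{\text{cells of }J_1}\sqrt{aZ}\le\sqrt{nW_J}\le3n^{1/6},\qquad
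\int_{J\setminus J_1}F^2\le\frac{W_J}{\rho_n}=o(1).$$

5. *Application of (8).* Put $\tau=\varepsilon n^{-1/6}$. Let $\varphi=(F-\tau)^+$ on $J$ and $\varphi=0$ elsewhere. For large $n$ this function vanishes at both ends of $J$, so $\int\varphi'^2\le P_J$. The inequalities $\varphi\le\min(F,F^2/\tau)$ and $\varphi^2\ge F^2-2\tau F$ on $J$ give
$$\int\varphi\le\sqrt{nW_J}+o(n^{1/6}),\qquad\int\varphi^2\ge1-6\varepsilon-o(1).$$
Now apply (8), then the inequality $P_JW_J^2\le\frac4{27}(P_J+W_J)^3$, and then (14):
$$(1-6\varepsilon)^3\le\frac{27n^2P_JW_J^2}{16\pi^2}+o(1)
\le\frac{n^2\lambda^3}{4\pi^2(1-3\varepsilon)^3}+o(1)
=\frac{(\gamma/\gamma_0)^3}{(1-3\varepsilon)^3}+o(1).$$
This is impossible if $\varepsilon$ was chosen small enough. ∎

The last lemma constructs unfavorable sizes from a test function.

**LEMMA 3.** Let $\Phi$ be a smooth positive function on $R$ that equals a constant multiple of $e^{-|x|}$ for large $|x|$. Put
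$$\mathcal R(\Phi)=\frac{\int\Phi'^2+(\int\Phi)^2}{\int\Phi^2}.$$
Then there are sets $B_m$ of $m$ sizes with
$$K(B_m)\ge e\big(1-\tfrac12\mathcal R(\Phi)m^{-2/3}+o(m^{-2/3})\big).$$

**PROOF.** Put $\omega=m^{-1/3}$, $\varphi(t)=\Phi(\omega t)$ and $U=\log\Phi$. The first three derivatives of $U$ are bounded.

1. *A continuous version of (6).* For $u\ge0$ define
$$A(x,u)=\log\frac{\int_0^1\Phi(x+us)^2ds}{\Phi(x)\Phi(x+u)}.$$
Uniformly in $x$ we have $A(x,u)=O(u)$. For $u\le1$, Taylor's formula gives, again uniformly,
$$A(x,u)=u^2\Gamma(x)+O(u^3),\qquad\Gamma=\tfrac16(U'^2-U'').$$
Integration by parts shows that $\int\Gamma\Phi^2=\frac12\int\Phi'^2$.

We claim that for some constant $C_1$ and all small $\omega$,
$$\log\ell+1-\ell+A(x,\omega\ell)\le\omega^2\Gamma(x)+C_1\omega^3\qquad(x\in R,\ \ell>0).\tag{15}$$
For $\ell\ge4$ the left side is at most $-\ell/3+O(\omega\ell)\le-1$. For $\ell\le4$ it is at most
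$$-\tfrac1{32}(\ell-1)^2+\omega^2\Gamma(x)+O(\omega^2|\ell-1|+\omega^3).$$
Maximizing over $\ell$ proves the claim.

Define
$$b(t)=e^t\varphi(t),\qquad p(t)=e^{-t-1}\varphi(t)\exp\big(\omega^2\Gamma(\omega t)+C_1\omega^3\big).$$
Their logarithmic derivatives are $1+O(\omega)$ and $-1+O(\omega)$, so $b$ increases and $p$ decreases. Inequality (15) is equivalent to
$$\int_t^{t'}\varphi^2\le p(t)b(t')\qquad(t<t').\tag{16}$$

2. *Choice of the sizes.* Let $t^*=\omega^{-1}\log(1/\omega)$. On $[-t^*,t^*]$ the function $\varphi$ is bounded below by a positive multiple of $\omega$, and at the ends it is $O(\omega)$. Divide this interval by points $-t^*=t_0<\dots<t_m=t^*$ so that $\varphi$ has the same integral $\sigma$ over every part. Then $\sigma=\omega^2(\int\Phi+o(1))$, and every part has length $O(\omega)$.

Put
$$b_j=b(t_j),\qquad p_j=p(t_{j-1}),\qquad w_j=\int_{t_{j-1}}^{t_j}\varphi^2\qquad(j=1,\dots,m).$$
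By (16) these numbers satisfy (6). The numerator in (7) is $W=\omega^{-1}(\int\Phi^2+o(1))$. The denominator is
$$p(t_0)b(t_0)+\int_{-t^*}^{t^*}p\,db+\sum_j\int_{t_{j-1}}^{t_j}\big(p(t_{j-1})-p(t)\big)\,db(t).$$
Its first term is $O(\omega^2)$. The second equals
$$\frac1e\int_{-t^*}^{t^*}(\varphi^2+\varphi\varphi')\big(1+\omega^2\Gamma(\omega t)+O(\omega^3)\big)dt
=\frac1e\Big(W+\frac\omega2\int\Phi'^2+o(\omega)\Big).$$
Each summand of the third term equals $(1+O(\omega))\sigma^2/(2e)$, and $m\sigma^2=\omega(\int\Phi)^2+o(\omega)$. Substitution in (7) gives
$$K(B_m)\ge\frac{e}{1+\frac12\omega^2\mathcal R(\Phi)+o(\omega^2)}.\qquad∎$$

**PROOF OF THEOREM 2.** Fix $\gamma\in(0,\gamma_0)$. Suppose that some problem has no $(\kappa,1)$-family on $m$ sizes. Lemma 1 with $L=0$ gives a partition with at most $m$ intervals. Lemma 2 with $n=m$ and $\rho_n=1/4$ then gives $\kappa\le e(1-\gamma m^{-2/3})$, provided $m$ is large. The same bound therefore holds for $\kappa_m$.

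For the opposite inequality let $k=(2\pi)^{1/3}$. Let $\Phi_0(x)=1+\cos kx$ for $|kx|\le\pi$, and $\Phi_0=0$ elsewhere. Then
$$\int\Phi_0'^2=\pi k,\qquad\Big(\int\Phi_0\Big)^2=2\pi k,\qquad\int\Phi_0^2=\frac{3\pi}k,$$
so $\mathcal R(\Phi_0)=k^2=2\gamma_0$. Mollify $\Phi_0$ and add a small multiple of any function admitted in Lemma 3. This produces admissible functions with $\mathcal R$ arbitrarily close to $2\gamma_0$. Lemma 3 and Theorem 1 complete the proof. ∎

## 4. LOSS OF EFFICIENCY BELOW THE CRITICAL FACTOR

We return to families defined for all sizes. By section 2, $L(e)=0$ and $L(\kappa)>0$ for $\kappa<e$. The next theorem shows that $L$ vanishes at $e$ faster than any power of $e-\kappa$, and gives the exact rate on the logarithmic scale.

**THEOREM 3.** Let $\kappa=e(1-\delta)$. As $\delta\downarrow0$,
$$\log\frac1{L(\kappa)}=\Big(\frac\pi{\sqrt2}+o(1)\Big)\,\delta^{-3/2}\log\frac1\delta .$$

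**PROOF.** Note that $\gamma_0^{3/2}=\pi/\sqrt2$.

1. Fix $\gamma\in(0,\gamma_0)$ and $\alpha\in(0,2/3)$. Let $n$ be the largest integer with $\gamma n^{-2/3}>\delta$, so that $n\sim(\gamma/\delta)^{3/2}$. Put
$$\rho_n=\tfrac12n^{-\alpha},\qquad L=(2\rho_n)^{n-1}.$$

Suppose that some problem has no $(\kappa,1-L)$-family on $(0,\infty)$. It then has none on some finite set, and Lemma 1 applies.

Consider a block of consecutive intervals of lengths at most $1/4$. Omit the final interval of the partition if it belongs to the block. By the second property in Lemma 1, fewer than $n-1$ of the remaining intervals have length at most $\rho_n$. Both assumptions of Lemma 2 are thus satisfied. For small $\delta$ we obtain
$$\kappa\le e(1-\gamma n^{-2/3})<e(1-\delta),$$
a contradiction.

Hence $L(\kappa)\le L$, that is,
$$\log\frac1{L(\kappa)}\ge\alpha(n-1)\log n=\Big(\frac{3\alpha}2\gamma^{3/2}+o(1)\Big)\delta^{-3/2}\log\frac1\delta.$$
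Let $\alpha\uparrow2/3$ and $\gamma\uparrow\gamma_0$.

2. Fix $\gamma>\gamma'>\gamma_0$ and put
$$m=\lceil(\gamma/\delta)^{3/2}\rceil,\qquad\varepsilon=\tfrac14(1-\gamma'/\gamma)\,\delta.$$
For small $\delta$, Theorems 1 and 2 provide a set $B$ of $m$ sizes with $K(B)\ge e(1-\delta\gamma'/\gamma)$. Then $(1-3\varepsilon)K(B)>\kappa$. The problem in the second part of Theorem 1 therefore has no $(\kappa,1-\varepsilon^m)$-family. Thus $L(\kappa)\ge\varepsilon^m$, and
$$\log\frac1{L(\kappa)}\le m\log\frac1\varepsilon=\big(\gamma^{3/2}+o(1)\big)\delta^{-3/2}\log\frac1\delta.$$
Let $\gamma\downarrow\gamma_0$. ∎

**REMARK.** For finitely many sizes, concavity entered only through (4), and randomization can take its place. Let $\Psi$ be any nonnegative monotone set function on a finite set, and let $V(b)$ be its maximum over sets of at most $b$ elements.

In the construction of Lemma 1, draw $\zeta$ uniformly from $[0,1)$. At stage $i$, take the union of the optimal sets for those sizes $b_k$ whose interval $I_k$ contains a point of $(\zeta+\mathbb Z)\cap[0,T_i)$. These random sets are nested. Their expected cardinality is at most $C(T_i)=\kappa b_i$, and their expected value is at least $\int_{T_i-1}^{T_i}v$.

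The existence statements in Theorems 2 and 3 therefore hold for all such set functions, with size and value both taken in expectation.

## 5. APPLICATION TO FINITE POPULATIONS

A submeasure may use fractions of population units. For criteria based on the information matrix, these fractions can be removed deterministically, at a cost independent of the population size.

**THEOREM 4.** Assume that

1. the population consists of $N$ units with regression vectors $h_1,\dots,h_N\in R^l$;
2. the criterion $\psi$ is finite, nonnegative, concave, upper semicontinuous and nondecreasing in the Loewner order on nonnegative definite matrices.

Put $k=1+l(l+1)/2$. Then the population can be ordered so that, for every $n\le N$, the first
$$\min\big\{N,\ \lfloor en+3\sqrt{ekn}+2k\rfloor\big\}$$
units give a value of $\psi$ at least as large as that of any sample of $n$ units.

**PROOF.** Let $H^l=0$ and let $H^u$ be the counting measure. Take $b_j=kj^2/e$ for $j=1,\dots,m$, where $b_m\ge N$. Theorem 1 gives weights $0\le f_1\le\dots\le f_m\le1$ on the population with
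$$\sum_if_j(i)\le kj^2,\qquad\psi\Big(\sum_if_j(i)h_ih_i^T\Big)\ge V(b_j).$$

We round them by the usual extreme point argument, beginning with the last stage. For each unit with $f_m(i)>0$ introduce a multiplier $g_i\in[0,1/f_m(i)]$. Require that replacing $f_j(i)$ by $g_if_j(i)$ preserve the total weight and the information matrix at every stage $j\le m$. These are $mk$ linear equations, and $g\equiv1$ solves them. At a vertex of the resulting polytope, at most $mk$ multipliers lie strictly between their bounds.

Make the replacement given by such a vertex, and let $S_m$ be the support of the new $f_m$. All but at most $mk$ of its units have weight $1$, so $|S_m|\le km^2+km$. The earlier weights are still nested and are supported in $S_m$.

Repeat the operation for the stages $1,\dots,m-1$, and so on. This gives sets $S_1\subset\dots\subset S_m$ with $|S_j|\le kj(j+1)$. The information matrix of $S_j$ dominates that of the original $f_j$. Order the population so that every $S_j$ is an initial segment.

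Given $n$, take $j=\lceil\sqrt{en/k}\rceil$. Then $b_j\ge n$ and $kj(j+1)<en+3\sqrt{ekn}+2k$, which proves the theorem. ∎

The coefficient $e$ cannot be replaced by a smaller absolute constant, even if the remainder is allowed to be any $o(n)$ depending on $l$. To see this, take the example of Theorem 1 with rational $\varepsilon$ and the sizes $b_j=q^j$ for rational $q$. Multiplying all masses by large suitable integers turns it into a finite population. An ordering with coefficient $\kappa$ then yields nested samples to which the proof of Theorem 1 applies with the factor $\kappa+o(1)$. Hence $\kappa\ge(1-3\varepsilon)K(B)$, and by the remark in section 2 this can be made arbitrarily close to $e$.

## REFERENCES

1. A. Gaivoronski (1985), Stochastic optimization techniques for finding optimal submeasures. Working Paper WP-85-28, IIASA, Laxenburg.
2. H.P. Wynn (1982), Optimum submeasures with applications to finite population sampling. In: *Statistical Decision Theory and Related Topics III*, vol. 2. Academic Press, New York.
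3. L. Pronzato and H. Wang (2021), Sequential online subsampling for thinning experimental designs. *J. Statist. Plann. Inference* 212:169–193.
4. M. Yang, W. Zheng, J. Stufken, M.-C. Chang, T. Tian and X. Wang (2026), Nearly optimal subdata selection. arXiv:2604.23930.
5. A. Bernstein, Y. Disser, M. Groß and S. Himburg (2022), General bounds for incremental maximization. *Math. Programming* 191:953–979.
6. Y. Disser, M. Klimm, K. Schewior and D. Weckbecker (2023), Incremental maximization via continuization. arXiv:2305.01310.
7. M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser and A. Lutz (2026), Incremental submodular maximization: better than greedy. arXiv:2606.28558.
8. M. Chrobak, C. Kenyon, J. Noga and N.E. Young (2008), Incremental medians via online bidding. *Algorithmica* 50:455–478.
9. E.A. Carlen and M. Loss (1993), Sharp constant in Nash's inequality. *Internat. Math. Res. Notices* 1993(7):213–215.
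10. B. Knaster, C. Kuratowski and S. Mazurkiewicz (1929), Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fund. Math.* 14:132–137.
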